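# The Price of Waiting in Batch Mode Active Learning with Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner with $p$ labelers can ask its questions in batches, or it can reassign each labeler as soon as that labeler is free. We determine how much time batching can lose when questions take different amounts of time. With $n$ hypotheses and $2\le p\le n$, the worst ratio between the two optimal expected times is $\Theta(\min\{p,\,1+\log\log_p n\})$. For $p\ge\log_2 n$ it equals $\log_2\log_p n$ up to an additive constant. The upper bound holds for every target separately and depends on neither the costs nor the prior. The matching lower bound uses a uniform prior and yes/no questions. We also give a polynomial time greedy batch algorithm that is within a factor $O(1+\log(n/p))$ of the best asynchronous strategy.

## 1 Motivation

Suppose twenty questions is played against a panel. All $p$ panelists know the hidden object, each can work on one question at a time, and some questions take much longer than others. The questioner wants to name the object as early as possible. There are two ways to run the game.

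- **In batches.** The questioner hands out questions, waits for all the answers, and then decides what to ask next.
- **Asynchronously.** The questioner reacts to each answer as it arrives. While one panelist works on a slow question, another can answer a whole chain of quick ones, each chosen in light of the last.

Guillory and Bilmes [5] motivate label costs by labeling time, and batch queries by parallel labelers. They treat a batch as one question with many responses, and conclude that their greedy algorithm is nearly as good as any other sequence of batches. But when both motivations apply at once, batching is itself a restriction, because labelers sit idle while the slowest one finishes. We ask what this restriction costs.

The loss is at most a factor $p$, since the questions could be asked one at a time. For a fixed set of dependent tasks, working in batches can lose a factor logarithmic in the number of tasks [1]. Identifying one of $n$ objects can take $n-1$ questions, so one might expect a loss of order $\log n$.

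The true loss is exponentially smaller. It is also not monotone in $p$: it grows until $p$ is of order $\log\log n$, and it is constant again once $p$ is polynomial in $n$. The reason is that a learner can guess the answers to quick questions and check its guesses afterwards. The guesses can be arranged so that each failure shrinks the version space by a factor $p$. Only $\log_2\log_p n$ time scales then matter, and batching pays once for each.

## 2 Preliminaries

We write $\lg$ for $\log_2$. The target $h^*$ is drawn from a known positive distribution $\pi$ on a set $H$, where $2\le|H|\le n$. Question $q_i$ has answer $q_i(h^*)$ and a known cost $c_i>0$, the time a labeler needs to answer it. Every two hypotheses are separated by some question. The *version space* is the set of hypotheses consistent with the answers so far. There are $p\le n$ identical labelers.

A *batch* is a set of questions together with an assignment of them to labelers. Its cost is the largest total cost assigned to one labeler. A *batch tree* $T$ is a query tree whose questions are batches and which identifies every target. Let $c_T(h)$ be the total cost on the path of $h$, and let $C(T,\pi)=\sum_h\pi(h)c_T(h)$. The minimum over batch trees is $C^*_{\rm batch}$. Applied to batches, the main result of [5] reads as follows.

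**Theorem 1** ([5, Theorem 2])**.** *The tree that always asks the batch of largest shrinkage-cost ratio has expected cost at most $12\,C^*_{\rm batch}\ln(1/\min_h\pi(h))$.*

Here shrinkage is the expected probability mass that the batch eliminates.

An *asynchronous strategy* $\mathcal A$ starts and cancels *jobs*. A job is one labeler working on one question, and a labeler has at most one job at a time. A job for $q_i$ started at time $s$ occupies $[s,s+c_i)$ and delivers its answer at time $s+c_i$. If it is cancelled earlier, its work is lost. What $\mathcal A$ does at time $t$ is determined by the answers delivered up to and including $t$. Each run has finitely many jobs and stops at the first time $c_{\mathcal A}(h^*)$ at which the target is identified.

Let $C^*_{\rm async}$ be the infimum of $C(\mathcal A,\pi)=\sum_h\pi(h)c_{\mathcal A}(h)$. We study

$$G(n,p)=\sup\ C^*_{\rm batch}/C^*_{\rm async},$$

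where the supremum is over all instances with at most $n$ hypotheses and $p$ labelers. Clearly $G(n,p)\ge1$. Randomization improves neither optimum, since the random choices can be fixed at their best values.

An asynchronous strategy also has a tree. List the completed jobs of a run by finishing time, breaking ties by labeler. The answers to the first $k$ jobs determine the next job in the list, because two runs agree until they deliver different answers. The lists therefore form an ordinary query tree $D$, the *trace* of $\mathcal A$. Each internal node $v$ has a question, a labeler, and an interval $[s_v,f_v)$. We use three facts.

- Along a path, $f_v$ is nondecreasing. On the path of $h$ we have $f_v\le c_{\mathcal A}(h)$, and no other hypothesis reaches the leaf of $h$.
- Nodes on one path whose intervals lie in a window of length $\delta$ form a batch of cost at most $\delta$.
- Say two hypotheses are in the same *$t$-cell* if their paths have the same nodes and answers as long as $f_v\le t$. Their runs then agree up to and including time $t$. For $t\ge c_{\mathcal A}(h)$, the $t$-cell of $h$ is $\{h\}$.

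Our main result follows from Theorems 3 and 4 below.

**Theorem 2.** *For $2\le p\le n$, we have $G(n,p)=\Theta(\min\{p,\,1+\lg\log_p n\})$. If also $p\ge\lg n$, then*

$$\lg\log_p n-50\ \le\ G(n,p)\ \le\ \lg\log_p n+11 .$$

## 3 Cost and Distribution Independent Upper Bound

**Theorem 3.** *Let $2\le p\le n$. For any asynchronous strategy $\mathcal A$ there is a batch tree $T$ such that for every $h\in H$,*

$$c_T(h)\le\min\{p,\ \lg\log_p n+11\}\;c_{\mathcal A}(h).$$

The batch learner simulates $\mathcal A$, moving from one checkpoint in simulated time to the next. Jobs that fit between two checkpoints are handled by guessing. Every other job is asked at a checkpoint that it crosses. We treat the guessing first.

**Lemma 1.** *Let $t<t'$, and let the version space $S$ lie in one $t$-cell. Suppose every job that is in progress at time $t$ and due to finish by $t'$ has the same answer for all of $S$. Then two batches, each of cost at most $t'-t$, suffice to reach a version space $S'$ that either lies in one $t'$-cell or has $|S'|\le|S|/p$.*

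*Proof.* Restrict $D$ to the paths of members of $S$, and cut each path just before its first node with $f_v>t'$. The members of $S$ reaching any one leaf now lie in one $t'$-cell. A remaining node with $s_v\le t$ is either finished by time $t$ or covered by the assumption. It therefore has only one child, and we contract it. In the resulting tree all intervals lie in $[t,t')$, so the questions on any path form a batch of cost at most $t'-t$.

Call a node or leaf *heavy* if more than $|S|/p$ members of $S$ reach it, and *light* otherwise. A *fork* is a node with at least two heavy children. The heavy nodes form a subtree containing the root. This subtree has fewer than $p$ leaves, so there are fewer than $p$ forks. The first batch asks the questions at the forks, one per labeler.

Now walk down from the root. At a fork, follow the answer just observed. At a node with exactly one heavy child, move to that child. Stop when neither move is available. The second batch asks all questions on this walk.

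Let $v$ be the last node of the walk that lies on the path of $h^*$. All questions above $v$ have been asked, so all of $S'$ reaches $v$. If $v$ is a leaf or is light, we are done. Otherwise the question at $v$ has also been asked, and all of $S'$ reaches the child $v'$ taken by $h^*$. The walk did not move to $v'$. Hence $v$ is not a fork, and $v'$ is not the unique heavy child of $v$. So $v'$ is light. ∎

Next we choose the checkpoints. Fix $R=2^d$ with $d\ge1$ an integer. The checkpoints $0=t_0<t_1<\cdots$ are the numbers $a2^j$ with integers $0\le a\le2R$ and $j\ge0$. For a positive checkpoint $t$, let $L(t)$ be twice the largest power of two dividing $t$. Set $L(0)=0$. The value $L(t)$ is how long the learner is willing to wait at $t$.

**Lemma 2.**

1. *$t_{k+1}-t_k\le\max\{1,t_k/R\}$.*
2. *If $s\ge0$, $c>1$ and $[s,s+c)$ contains a checkpoint, then it contains a checkpoint $t$ with $L(t)\ge c$.*
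3. *For any $\tau>0$, $\sum_{t_k<\tau}L(t_k)\le(d+5)\tau$.*

*Proof.* All integers in $[0,2R]$ are checkpoints, and so are all multiples of $2^j$ in $[R2^j,R2^{j+1}]$. This gives part 1.

For part 2, an interval containing $0$ also contains $1$. So we may choose a positive checkpoint $t$ in the interval with $L(t)$ largest. Write $t=a2^j$ with $a$ odd, so $a<2R$. Both $t-2^j$ and $t+2^j$ are checkpoints divisible by $2^{j+1}$. By the choice of $t$, the second is outside the interval, and the first is outside it or is zero. Thus $s\ge t-2^j$ and $s+c\le t+2^j$, which gives $c\le2^{j+1}=L(t)$.

For part 3, consider the checkpoints below $\tau$ that are odd multiples of $2^j$. They exist only if $2^j<\tau$. Their number is at most $R$ and at most $(\tau/2^j+1)/2$, so they contribute at most $\min\{2^{j+1}R,\ \tau+2^j\}$. The exponents with $2^{j+1}R\le\tau$ contribute at most $2\tau$ in total. The others satisfy $\tau/2^{d+1}<2^j<\tau$. There are at most $d+1$ of them, and they contribute at most $(d+1)\tau+2\tau$. ∎

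> **Algorithm 1: Batch Simulation of $\mathcal A$**
>
> Maintain the version space $S$, and stop as soon as $|S|=1$. For stages $k=0,1,2,\dots$:
>
> 1. Ask, as one batch, the questions of cost at most $L(t_k)$ that $\mathcal A$ has in progress at time $t_k$.
> 2. Apply Lemma 1 with $t=t_k$ and $t'=t_{k+1}$ until $S$ lies in one $t_{k+1}$-cell.

*Proof of Theorem 3.* Asking the questions of $D$ one at a time costs at most $p\,c_{\mathcal A}(h)$. We use this tree if $p$ is the smaller of the two factors.

Otherwise take $d=\max\{1,\lceil\lg\log_p n\rceil\}$. Then $R\ge\log_p n$ and $d\le\lg\log_p n+1$. Rescale time so that the smallest cost is $R$, and run Algorithm 1.

We first check that the algorithm is well defined. At the start of stage $k$, the set $S$ lies in one $t_k$-cell, so the learner knows which jobs are in progress at $t_k$. There is at most one per labeler, so step 1 costs at most $L(t_k)$.

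Consider a job in progress at $t_k$, with start $s$ and cost $c$, where $s+c\le t_{k+1}$. The interval $[s,s+c)$ contains $t_k$ and no later checkpoint, and $c\ge R>1$. By Lemma 2 it contains some $t_j\le t_k$ with $L(t_j)\ge c$. The job was in progress at $t_j$, so its question was asked in stage $j$. The assumption of Lemma 1 therefore holds throughout step 2.

Now let $\tau=c_{\mathcal A}(h^*)$, and note that $\tau\ge R$. Only stages with $t_k<\tau$ are executed, and in each of them $t_{k+1}-t_k\le\tau/R$. The cost has three parts.

- Step 1 costs at most $(d+5)\tau$ over all stages.
- The last application of Lemma 1 in stage $k$ costs at most $2(t_{k+1}-t_k)$. These costs sum to at most $2(\tau+\tau/R)\le3\tau$.
- Every other application divides $|S|$ by at least $p$. There are at most $\log_p n\le R$ of them in the whole run, and each costs at most $2\tau/R$. Together they cost at most $2\tau$.

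The total is at most $(d+10)\tau$. ∎

## 4 Matching Lower Bound

**Theorem 4.** *Let $2\le p\le n$. The following hold even if $\pi$ is required to be uniform.*

1. *If $p\ge\lg n$, then $G(n,p)\ge\lg\log_p n-50$, even with yes/no questions.*
2. *$G(n,p)\ge\frac14\min\{p,\lfloor\frac13\lg\log_p n\rfloor\}$.*
3. *For fixed $p$, $G(n,p)\to p$ as $n\to\infty$.*

We start from a timetable and build an instance that forces the learner to respect its order. Let $\mathcal I$ be a nonempty family of nonempty intervals $[s,f)$ with integer endpoints in $[0,r]$. Write $|I|$ for the length of $I$, and $J\prec I$ if $J$ ends no later than $I$ starts.

Call weights $w_0,\dots,w_{r-1}\ge0$ *feasible* if every $I\in\mathcal I$ contains an integer $u$ with $w_u\ge|I|$. Let $W(\mathcal I)$ be the least total of feasible weights. Note that $W(\mathcal I)\le r^2$.

**Lemma 3.** *Let $r\ge2$ and $M=|\mathcal I|\le16r$. Let $b$ be the power of two in $[16pr^4,32pr^4)$. There is an instance with $b^M$ hypotheses and uniform $\pi$ such that:*

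- *every batch tree with $p$ labelers has expected cost at least $(1-1/r)W(\mathcal I)$;*
- *if no point lies in more than $\ell$ intervals, an asynchronous strategy with $\ell$ labelers always finishes by time $r$.*

*The same holds with yes/no questions if the asynchronous strategy has $M\lg b$ labelers.*

*Proof.* A hypothesis is a vector $x=(x_I)_{I\in\mathcal I}$ with entries in $\{0,\dots,b-1\}$. For each $I$ and each vector $y=(y_J)_{J\prec I}$ over the same alphabet, there is a question $q_{I,y}$ of cost $|I|$. It is *valid* if $y_J=x_J$ for all $J\prec I$. A valid question returns $x_I$, and any other returns $\bot$.

The asynchronous strategy asks the valid question for $I$ during the interval $I$. It can do so because all $x_J$ with $J\prec I$ have arrived when $I$ starts.

Now fix a batch tree $T$ and write $W=W(\mathcal I)$. Truncate $T$ before any batch that would bring the total cost to $W$ or more. Costs are at least $1$, so a truncated path contains fewer than $pW\le pr^2$ questions.

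Fix $J$ and all coordinates of $x$ except $x_J$. Define the *dummy run for $J$* in the truncated tree as follows. Every question $q_{I,y}$ with $J\prec I$ is answered $\bot$. The run stops as soon as it issues a batch containing a valid question for $J$. All remaining questions have answers that do not depend on $x_J$, and they are answered truthfully. The run also stops if the truncated tree ends or has no branch for the answers given.

Let $Y_J$ be the set of values $y_J$ appearing in the questions issued in this run, including its last batch. This set does not depend on $x_J$, and $|Y_J|<pr^2$. By a union bound, with probability at least $1-Mpr^2/b\ge1-1/r$,

$$x_J\notin Y_J\quad\text{for every }J.\tag{1}$$

It remains to show that (1) implies $c_T(x)\ge W$. Suppose that (1) holds and $c_T(x)<W$, so the path of $x$ is not truncated.

Fix $J$. By (1), every answer given in the dummy run is correct for $x$, so the real run follows the dummy run. The same is true for any $x'$ obtained by changing $x_J$ to another value outside $Y_J$, and such a value exists. If the dummy run issued no valid question for $J$, then $x$ and $x'$ would reach the same leaf of $T$, which is impossible.

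So the real run has a first batch containing a valid question for $J$. Let $k(J)$ be its position. By (1), no question for an interval $I\succ J$ is valid in this batch or an earlier one. Hence $J\prec I$ implies $k(J)<k(I)$.

Intervals with the same value of $k$ therefore intersect pairwise, and the largest of their left endpoints lies in all of them. Starting from zero weights, add the cost of their batch to the weight of this integer. Batch $k(I)$ costs at least $|I|$, so the resulting weights are feasible. Their total is at most $c_T(x)<W$, a contradiction.

For the yes/no version, replace $q_{I,y}$ by $\lg b$ questions of the same cost. The $j$th asks whether $q_{I,y}$ is valid and bit $j$ of $x_I$ is one. The answer to $q_{I,y}$ determines these answers, so the lower bound still holds. The asynchronous strategy uses one labeler for each pair $(I,j)$. ∎

Dyadic intervals give only about $\frac12r\lg r$ for $W$, and the family of all intervals is too large for Lemma 3. We use a family of linear size that approximates long intervals with increasing relative accuracy.

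**Lemma 4.** *For every integer $r\ge2$ there is a family with $|\mathcal I|\le16r$ and $W(\mathcal I)\ge r(\lg r-40)$.*

*Proof.* For each $j\ge0$, include all intervals in $[0,r]$ of length at most $8^{j+1}$ whose endpoints are multiples of $4^j$. There are at most $r/4^j$ left endpoints and $8\cdot2^j$ lengths, so $|\mathcal I|\le\sum_j8r/2^j=16r$.

Fix feasible weights. Consider a block of $g\ge1$ consecutive integers, namely those in some $[u,u+g)\subseteq[0,r)$. Choose $j$ with $8^j\le g<8^{j+1}$ and round both endpoints inward to multiples of $4^j$. This loses at most $2\cdot4^j\le2g^{2/3}$ in length, and the result is in $\mathcal I$ if it is nonempty. So the largest weight in the block is at least $g-2g^{2/3}$.

We show by induction on $z\ge1$ that every block of $z-1$ integers has total weight at least

$$\varphi(z)=z\lg z-40z+40z^{2/3}.$$

We have $\varphi(1)=0$. For $2\le z\le256$ we have $\varphi(z)\le0$, since $\lg z\le8\le40(1-2^{-1/3})$.

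For $z>256$, remove an integer of largest weight. Its weight is at least $z-3z^{2/3}$. Two blocks remain, of sizes $\theta z-1$ and $(1-\theta)z-1$ for some $0<\theta\le1/2$. Let $\eta$ be the binary entropy function and let $\psi(\theta)=\theta^{2/3}+(1-\theta)^{2/3}-1$. Then

$$\varphi(\theta z)+\varphi((1-\theta)z)=\varphi(z)-z\eta(\theta)+40z^{2/3}\psi(\theta),$$

so it suffices to show

$$z(1-\eta(\theta))+40z^{2/3}\psi(\theta)\ge3z^{2/3}.$$

Both terms on the left are nonnegative. If $\theta\ge1/10$, then $\psi(\theta)\ge\psi(1/10)>0.14$, and the second term suffices. If $\theta<1/10$, then $\eta(\theta)<1/2$, and the first term suffices because $z^{1/3}>6$.

This completes the induction. Finally, $W(\mathcal I)\ge\varphi(r+1)\ge r(\lg r-40)$. ∎

*Proof of Theorem 4.* Write $\lambda=\log_p n$.

**Part 1.** If $\lambda<320$, the bound follows from $G\ge1$. Otherwise let $r=\lfloor\lambda/160\rfloor$, so $r\ge2$ and $r\ge\lambda/320$. Apply Lemma 3 to the family of Lemma 4.

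Since $r\le\lg n\le p$, we have $b\le32p^5\le p^{10}$. There are thus $b^M\le p^{160r}\le n$ hypotheses, and the yes/no version needs $M\lg b\le\lg n\le p$ labelers. Therefore

$$G(n,p)\ge(1-1/r)(\lg r-40)\ge\lg r-41\ge\lg\lambda-50 .$$

**Parts 2 and 3.** Take integers $K\ge2$ and $2\le\ell\le p$, and let $r=K^{\ell-1}$. Let $\mathcal I$ consist of the intervals $[aK^j,(a+1)K^j)\subseteq[0,r)$ with $a$ an integer and $0\le j<\ell$. Then $M\le2r$, and every point of $[0,r)$ lies in $\ell$ intervals.

In any feasible weighting, at least $r/K^j$ of the weights are $K^j$ or more. Hence

$$W(\mathcal I)\ge r+\sum_{j=1}^{\ell-1}(K^j-K^{j-1})\frac{r}{K^j}\ge r\ell(1-1/K).$$

Since $r\ge K$, Lemma 3 gives $G(n,p)\ge(1-1/K)^2\ell$ whenever $n\ge b^M$. Taking $\ell=p$ and $K$ large proves part 3, since $G(n,p)\le p$.

For part 2, take $K=2$ and $\ell=\min\{p,\lfloor\frac13\lg\lambda\rfloor\}$. The claim is trivial if $\ell<2$. Otherwise $b\le p^{4\ell+2}$ and $M\le2^\ell$. As $4\ell+2\le4^\ell$, we get $b^M\le p^{8^\ell}\le n$. ∎

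## 5 Greedy Algorithm

Theorems 1 and 3 together bound the greedy tree of [5] against $C^*_{\rm async}$. That bound is a product of two factors, and the greedy step searches over all batches. We now avoid both drawbacks. The analysis follows the scheme of [7, 9].

Scale time so that the smallest cost is $1$. For a version space $S$ with $|S|\ge2$ and a set $Q$ of questions, define

$$\Phi_S(Q)=\sum_{h\in S}\pi(h)\,\frac{|\{h'\in S: Q\text{ separates }h\text{ from }h'\}|}{|S|-1}.$$

This is a weighted coverage function on ordered pairs, so it is monotone and submodular. For uniform $\pi$ it is proportional to the shrinkage. Let $N=\lceil16(1+\ln(n/p))\rceil$.

> **Algorithm 2: Greedy Batches**
>
> Maintain the version space $S$, and stop as soon as $|S|=1$. For phases $B=1,2,4,\dots$, repeat the following round $N$ times.
>
> 1. Start with $Q=\emptyset$, and consider only questions of cost at most $B$.
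> 2. While the total cost of $Q$ is below $pB$ and some question increases $\Phi_S(Q)$, add the question with the largest increase per unit cost. Assign it to a least loaded labeler.
> 3. Ask the batch $Q$.

Each question goes to a labeler with load below $B$, so each batch costs at most $2B$. Once $B\ge\sum_ic_i$, one batch separates all pairs. The algorithm therefore runs in time polynomial in the input length, taking $n=\max\{|H|,p\}$.

**Theorem 5.** *For any costs, any $\pi$ and any $1\le p\le n$, Algorithm 2 has expected cost at most $16N\,C^*_{\rm async}=O(1+\log(n/p))\,C^*_{\rm async}$.*

Fix an asynchronous strategy $\mathcal A$ and let $S_B=\{h\in S:c_{\mathcal A}(h)\le B\}$.

**Lemma 5.** *The batch $Q$ chosen for $S$ in phase $B$ has $\Phi_S(Q)\ge\pi(S_B)/4$. If $|S|\le p+1$, it separates every member of $S_B$ from the rest of $S$.*

*Proof.* In the trace of $\mathcal A$, follow the path that always takes a child reached by the most members of $S$. Let $Q^*$ be the questions on this path with $f_v\le B$. Each costs at most $B$, and their total cost is at most $pB$.

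Let $h\in S_B$. All nodes on the path of $h$ have $f_v\le B$. If $h$ leaves the chosen path, it enters a child reached by at most $|S|/2$ members of $S$, and $Q^*$ separates $h$ from all the others. If it never leaves, $Q^*$ identifies it. Thus $\Phi_S(Q^*)\ge\pi(S_B)/2$.

By submodularity, a greedy step of cost $c$ closes at least a fraction $c/(pB)$ of the gap $\Phi_S(Q^*)-\Phi_S(Q)$, as long as the gap is positive. When the loop ends, either the gap is nonpositive or the total cost is at least $pB$. In both cases $\Phi_S(Q)\ge(1-1/e)\Phi_S(Q^*)\ge\pi(S_B)/4$.

Now let $|S|\le p+1$. Each added question strictly refines the partition of $S$ by answers. If the total cost reaches $pB$, then at least $p$ questions were added, and all parts are singletons. Otherwise $Q$ separates every pair that a question of cost at most $B$ can separate. This includes every pair with a member in $S_B$. ∎

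*Proof of Theorem 5.* Let $a_j$ be the probability that $h^*$ is unidentified after phase $B=2^j$, with $a_{-1}=1$. Let $u_j=\Pr[c_{\mathcal A}(h^*)>2^j]$.

Call a round *large* if it begins with $|S|>p+1$. Let $X$ be the sum, over the large rounds of this phase, of the fraction of $S\setminus\{h^*\}$ eliminated in the round. A round that takes $|S|-1$ from $z$ to $z'>0$ contributes $1-z'/z\le\ln(z/z')$. We use this for all large rounds but the last, which contributes at most $1$. This gives

$$\mathbb E X\le(1+\ln(n/p))\,a_{j-1}.$$

The expected contribution of a given round is the sum of $\Phi_S(Q)$ over the large version spaces with which it can begin. By Lemma 5, this is at least a quarter of the probability that the round is large and $c_{\mathcal A}(h^*)\le B$. By the same lemma, if a target with $c_{\mathcal A}(h^*)\le B$ survives the phase, then all $N$ rounds were large. Hence

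$$\mathbb EX\ge N(a_j-u_j)/4 .$$

The two bounds give $a_j\le u_j+a_{j-1}/4$. The expected cost of the algorithm is at most $2N\Gamma$, where $\Gamma=\sum_{j\ge0}2^ja_{j-1}$ is a finite sum. We have

$$\Gamma=1+\sum_{j\ge0}2^{j+1}a_j\le1+2\sum_{j\ge0}2^ju_j+\frac\Gamma2\le4\,C(\mathcal A,\pi)+\frac\Gamma2 .$$

The last step uses $\sum_{j\ge0:\,2^j<\tau}2^j\le2\tau-1$ for $\tau\ge1$. So $\Gamma\le8\,C(\mathcal A,\pi)$. ∎

## 6 Related Work

The table lists the closest results. We know of no earlier work that determines the loss from batching for identification with unequal question times.

| | Setting | Compared with | Factor |
|---|---|---|---|
| Guillory and Bilmes [5] | greedy over all batches | best batch tree | $O(\log(1/\min_h\pi(h)))$ |
| Gupta et al. [6] | one labeler | best tree | $O(\log n)$ |
| Ghuge et al. [4] | $O(\log n)$ batches, costs summed | best tree | $O(\log n)$ |
| Salamon and Galpin [11] | fixed tasks, run level by level | asynchronous schedule | $c_{\max}/c_{\min}$ |
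| Theorem 2 | best batch tree | best asynchronous strategy | $\Theta(\min\{p,1+\log\log_p n\})$ |
| Theorem 5 | polynomial time batches | best asynchronous strategy | $O(1+\log(n/p))$ |

Work on batch selection and limited adaptivity [3, 4] measures the number or total cost of the questions, so idle labelers are not charged for. Kandasamy et al. [8] compare synchronous and asynchronous Bayesian optimization, where the loss comes from random evaluation times. Our times are known, and the loss comes from the dependence of questions on earlier answers.

Several of our tools have precedents.

- Recursive bisection of a schedule, and examples built from chains with geometrically decreasing task lengths, appear in Augustine et al. [1]. Our checkpoints and the family in parts 2 and 3 of Theorem 4 adapt them.
- Following the majority path of an optimal tree is standard, as is covering pairs of hypotheses. Szyfelbein [12] gives a recent treatment of both.
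- Lemma 1 extends the majority path to a subtree with fewer than $p$ forks. This is in the spirit of speculative execution along the most likely branches [13].
- The instance in Lemma 3 is a form of pointer chasing [10].

For $p=1$, the order of the bound in Theorem 5 is due to [6], and it cannot be improved unless $\mathrm P=\mathrm{NP}$ [2].

## 7 Implications

For active learning, Theorem 3 justifies the batch model of [5] up to a very slowly growing factor. Any $\alpha$-approximation to the best batch tree is an $\alpha(\lg\log_p n+11)$-approximation to the best asynchronous strategy. A class of VC dimension $v\ge1$ has at most $(u+1)^v$ labelings of a pool of $u\ge p$ points, so the loss is at most $\lg v+\lg\log_p(u+1)+11$. Since the theorem holds target by target, it also applies to worst-case time.

The loss is hard to remove by hiring more labelers. In part 2 of Theorem 4, the asynchronous strategy uses only $\ell$ of them. So $O(\log\log n)$ asynchronous labelers can be faster, by a factor $\Omega(\log\log n)$, than $2^{\sqrt{\lg n}}$ labelers working in batches.

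Labelers may also differ, so that the time depends on both the question and the labeler. If Lemma 1 is run with the threshold $|S|/2$, there are no forks, and every question goes to the labeler that $\mathcal A$ chose for it. The proof of Theorem 3 then gives the factor $\lg\lg n+11$ in this setting too.

## 8 Open Problems

We determine $G(n,p)$ up to an additive constant for $p\ge\lg n$, and asymptotically for fixed $p$. In between we have only its order of magnitude. What is the leading constant when $p$ is proportional to $\lg\lg n$?

Our model lets a job be cancelled but not paused. Does $\lg\log_p n+O(1)$ remain correct if the asynchronous learner can set a question aside and resume it later?

Finally, Algorithm 1 saves time by asking questions that may turn out to be unnecessary. If labelers are paid for their work, one would like the bound of Theorem 3 with total work within a constant factor of that of $\mathcal A$.
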